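\documentclass[orivec]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Abs}{\mathtt{Abs}}
\newcommand{\AU}{\textsc{AUnif}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Lin}{\mathit{Lin}}

\begin{document}
\title{Anti-Unification over Absorption Theories:\\ A Short Proof That Minimal Complete Sets Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An absorption theory equips finitely many binary symbols $f$ with constants $\varepsilon_f$ such that $f(x,\varepsilon_f)\approx\varepsilon_f\approx f(\varepsilon_f,x)$. Ayala-Rinc\'on, Cerna, Gonz\'alez Barrag\'an, and Kutsia stated that anti-unification modulo such theories is infinitary, and that a finite representation of a minimal complete set of generalizations can be computed. We give a short proof, based on one structural induction and one extremal choice. Minimal complete sets always exist, and the type is infinitary exactly when the signature has at least two non-constant symbols. For finite signatures, our representation can be turned into a regular tree grammar. The linear variant always has finite minimal complete sets. Our procedure differs from the one in the original preprint, whose output we show to be neither complete nor minimal in general.
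\end{abstract}

\section{Introduction}

Anti-unification asks for the most specific terms of which two given terms are both instances. Plotkin and Reynolds~\cite{Plotkin,Reynolds} showed that the syntactic problem has one answer up to renaming. The operation is now used in clone detection, program repair, and other forms of software analysis; see the survey~\cite{Survey}.

Modulo an equational theory, the single answer gives way to a minimal complete set of generalizations (mcsg), and theories are classified by whether such sets exist and how large they are. Associativity and commutativity give finite sets~\cite{Alpuente}. With idempotence the sets exist but may be infinite~\cite{Idem}. With two unital symbols~\cite{Unital}, or over semirings~\cite{Semirings}, they may fail to exist.

Ayala-Rinc\'on, Cerna, Gonz\'alez Barrag\'an, and Kutsia~\cite{ACGK}, continuing~\cite{UNIF23}, studied pure absorption, the law $0\cdot x\approx 0\approx x\cdot 0$. Their main result is that the type is infinitary and that a terminating procedure computes a finite representation of an mcsg. Their argument goes through a rule system \AU. Its hardest step is the completeness proof, an induction on a generalization in which the substitutions found for different arguments must be reconciled on shared variables.

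This paper proves that result without such a reconciliation. A generalization of $s$ and $t$ may match them in several ways, each of which assigns a pair of terms to every variable. We call it \emph{tight} if, in \emph{every} such matching, the pairs are distinct and cannot be decomposed. A tight generalization cannot be specialized further, almost by definition. To find a tight instance of a given generalization, we cover as many positions of $s$ and $t$ as possible with function symbols, and then use as few variables as possible. These two observations already give an mcsg.

Several ingredients come from earlier work. Using one variable for each pair of terms goes back to~\cite{Plotkin,Reynolds}. Solved pairs, stores, and the recursion for the linear case are adapted from~\cite{ACGK}. Burghardt~\cite{Burghardt}, building on work of Heinz, restricted matching substitutions to finitely many values and described complete, not necessarily minimal, sets by tree grammars; we use both ideas. Cerna and Kutsia~\cite{Idem} represented an mcsg by a tree grammar in the idempotent case. What we add is the condition on all matchings and the extremal argument.

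For every absorption theory, and for input terms that may contain variables, we obtain (i) a terminating procedure that returns a finite representation of a set $\M(s,t)$, and a regular tree grammar for it if the signature is finite (Section~\ref{sec:proc}), (ii) soundness and completeness of $\M(s,t)$ (Section~\ref{sec:compl}), (iii) its minimality, and the infinitary type when there are at least two non-constant symbols (Section~\ref{sec:type}), and (iv) finite mcsg's for the linear variant (Section~\ref{sec:lin}). A grammar for the mcsg was left as future work in~\cite{ACGK}.

We do not prove that \AU\ itself is complete or that its output is minimal \cite[Theorems~4 and~5]{ACGK}. Both statements are false, as Appendix~\ref{app} shows, so some change of procedure is necessary. All references to~\cite{ACGK} concern the preprint of October 2023. We have not checked the counterexamples against the later conference version.

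\section{Preliminaries}

Terms are built from a signature $\F$ and a countably infinite set of variables. We write $\V(r)$ for the variables of $r$, $\pos(r)$ for its positions, and $r|_p$ for its subterm at position $p$. The \emph{head} of a term is the symbol or variable at its root. Substitutions are written in postfix form, and $r\theta$ is called an \emph{instance} of $r$. It is a \emph{renaming} of $r$ if $\theta$ maps $\V(r)$ injectively to variables. Let $\approx$ be equality modulo a fixed equational theory.

\begin{definition}[Generalization, mcsg]
We write $r\preceq u$ if $r\sigma\approx u$ for some $\sigma$. The \emph{generalizations} of $s$ and $t$ form the set $\G(s,t)=\{r\mid r\preceq s,\ r\preceq t\}$. A set $M\subseteq\G(s,t)$ is \emph{complete} if each $r\in\G(s,t)$ satisfies $r\preceq r'$ for some $r'\in M$. It is an \emph{mcsg} if, in addition, $r\preceq r'$ implies $r=r'$ for $r,r'\in M$.
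\end{definition}

An mcsg contains exactly one member of each equivalence class of $\preceq$-maximal generalizations, and nothing else. Hence all mcsg's of $s$ and $t$ have the same cardinality.

\begin{definition}[Anti-unification type]
A theory is \emph{nullary} if some pair of terms has no mcsg. Otherwise it is \emph{unitary} if all mcsg's are singletons, \emph{finitary} if all are finite but not all are singletons, and \emph{infinitary} if some mcsg is infinite.
\end{definition}

For the grammar in Theorem~\ref{thm:term} we use the following standard facts~\cite[Chapters~1 and~2]{TATA}. Over a finite alphabet, regular tree grammars and finite bottom-up tree automata can be effectively converted into each other, and their languages are effectively closed under union, intersection, and difference.

\section{Anti-Unification in Absorption Theories}
\label{sec:proc}

An \emph{absorption theory} $\Abs$ is given by a finite nonempty set of binary symbols, the \emph{absorption symbols}, each with its own \emph{absorption constant} $\varepsilon_f$. Its axioms are $f(x,\varepsilon_f)\approx\varepsilon_f$ and $f(\varepsilon_f,x)\approx\varepsilon_f$. From now on, $\approx$ refers to such a theory.

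Read from left to right, the axioms shorten terms and have only trivial critical pairs. So every term $u$ has a unique normal form $\nf(u)$, and $u\approx v$ iff $\nf(u)=\nf(v)$~\cite{BN}. We call $u$ \emph{normal} if $u=\nf(u)$. Normal forms are computed by
\begin{equation}\label{eq:nf}
\nf(g(u_1,\dots,u_n))=
\begin{cases}
\varepsilon_g & \text{if some $\nf(u_i)$ is $\varepsilon_g$,}\\
g(\nf(u_1),\dots,\nf(u_n)) & \text{otherwise,}
\end{cases}
\end{equation}
where the first case applies only to absorption symbols $g$. We fix input terms $s$ and $t$, which we may assume to be normal.

\begin{definition}[Solved pair]
A pair $(u,v)$ of normal terms is \emph{decomposable} if $u\approx g(u_1,\dots,u_n)$ and $v\approx g(v_1,\dots,v_n)$ for some $g\in\F$ of arity $n\geq0$ and some terms $u_i,v_i$. Otherwise it is \emph{solved}.
\end{definition}

By~\eqref{eq:nf}, a pair is decomposable iff its heads are the same function symbol, or are $f$ and $\varepsilon_f$ in some order. In particular, two different absorption constants form a solved pair.

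\begin{definition}[Store, witness, tight term]
A \emph{store} $S$ maps finitely many variables to pairs of normal terms. Its left and right substitutions are given by $S(x)=(x\sigma_S,x\rho_S)$. It is \emph{solved} if it is injective and all its values are solved pairs. It is a \emph{witness} of a term $r$ if its domain is $\V(r)$, $r\sigma_S\approx s$, and $r\rho_S\approx t$.

A term is \emph{tight} if it has a witness and all its witnesses are solved.
\end{definition}

Note that $r\in\G(s,t)$ iff $r$ has a witness.

\begin{example}
Let $s=\varepsilon_f$ and $t=f(b,c)$, where $b,c$ are free constants. The term $f(x,y)$ has the solved witness $\{x\mapsto(\varepsilon_f,b),\,y\mapsto(\varepsilon_f,c)\}$. It is not tight, because $\{x\mapsto(\varepsilon_f,b),\,y\mapsto(c,c)\}$ is also a witness. Its instance $f(x,c)$ has the single witness $\{x\mapsto(\varepsilon_f,b)\}$ and is tight.
\end{example}

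\subsection{Generalization Procedure}

Fix distinct variables $x_1,x_2,\dots$. Let $C_k$ be the set of normal terms whose variables, listed by first occurrence from left to right, are exactly $x_1,\dots,x_k$. The members of the sets $C_k$ are called \emph{canonical}. Every normal term has exactly one canonical renaming.

Let $D$ be the finite set consisting of the subterms of $s$ and $t$ and all absorption constants. Let $\St$ be the finite set of stores
\[S\colon\{x_1,\dots,x_k\}\to D\times D,\qquad 0\leq k\leq|D|^2.\]
For such a store, let $L(S)=\{r\in C_k\mid r\sigma_S\approx s,\ r\rho_S\approx t\}$ be the set of canonical terms with witness $S$. The procedure lists $\St$, separates the solved stores from the others, and returns the finite expression
\begin{equation}\label{eq:M}
\M(s,t)\;=\;\Bigl(\,\bigcup_{S\in\St\text{ solved}}L(S)\Bigr)\;\setminus\;\Bigl(\,\bigcup_{S\in\St\text{ not solved}}L(S)\Bigr).
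\end{equation}

\begin{theorem}[Termination]\label{thm:term}
Expression~\eqref{eq:M} is computable from $s$ and $t$, and membership in $\M(s,t)$ is decidable. If $\F$ is finite, a regular tree grammar for $\M(s,t)$ is computable.
\end{theorem}

\begin{proof}
The first sentence holds because $\St$ is finite, solved pairs are recognized by their heads, and membership in $L(S)$ is tested by normalizing.

Let $\F$ be finite. By the closure properties, it suffices to show that each of the three conditions defining $L(S)$ is effectively regular. The set $C_k$ is recognized by a bottom-up automaton whose state records the head of a subterm and the list of its variables by first occurrence, and which rejects when $f$ has an argument $\varepsilon_f$. For $\sigma\in\{\sigma_S,\rho_S\}$, take nonterminals $N_\star$ and $N_u$ for $u\in D$, with the rules
\[
\begin{array}{r@{\;\to\;}l@{\qquad}l}
N_{x_i\sigma} & x_i & (1\leq i\leq k),\\
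N_{g(u_1,\dots,u_n)} & g(N_{u_1},\dots,N_{u_n}) & (g(u_1,\dots,u_n)\in D),\\
N_{\varepsilon_f} & f(N_{\varepsilon_f},N_\star)\mid f(N_\star,N_{\varepsilon_f}) & (f\text{ an absorption symbol}),\\
N_\star & x_i\mid g(N_\star,\dots,N_\star) & (1\leq i\leq k,\ g\in\F).
\end{array}
\]
Then $N_\star$ generates all terms $r$ over $x_1,\dots,x_k$. The second and third rules are the two cases of~\eqref{eq:nf}, so $N_u$ generates $r$ iff $\nf(r\sigma)=u$. \qed
\end{proof}

\section{Soundness and Completeness}
\label{sec:compl}

We first determine which bindings of a matching substitution matter.

\begin{lemma}\label{lem:needed}
Let $\sigma$ map variables to normal terms, and let $u=\nf(r\sigma)$. Call $x\in\V(r)$ \emph{needed in $r$} if $x\sigma$ is an absorption constant, or if $r|_p=x$ and $u|_p=x\sigma$ for some $p\in\pos(r)\cap\pos(u)$. If $\sigma'$ agrees with $\sigma$ on the needed variables, then $\nf(r\sigma')=u$.
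\end{lemma}

\begin{proof}
We use induction on $r$. If $r$ is a variable, it is needed. Let $r=g(r_1,\dots,r_n)$ and $u_i=\nf(r_i\sigma)$. By~\eqref{eq:nf} there are two cases.
\begin{itemize}
\item $u=g(u_1,\dots,u_n)$. A variable needed in $r_i$ is needed in $r$. Hence $\nf(r_i\sigma')=u_i$ for all $i$.
\item $u=\varepsilon_g=u_i$ for some $i$. The only subterm of $u_i$ is $\varepsilon_g$, so $\sigma$ maps every variable needed in $r_i$ to an absorption constant. Such a variable is needed in $r$. Hence $\nf(r_i\sigma')=\varepsilon_g$.
\end{itemize}
In both cases~\eqref{eq:nf} gives $\nf(r\sigma')=u$. \qed
\end{proof}

The next lemma is the main step. Instances in its proof are purely syntactic and are not normalized.

\begin{lemma}\label{lem:tight}
Every $r_0\in\G(s,t)$ has a tight instance.
\end{lemma}

\begin{proof}
Let $P=\pos(s)\cup\pos(t)$, and let $c(r)\leq|P|$ be the number of positions in $P$ at which $r$ has a function symbol. Among the instances of $r_0$ in $\G(s,t)$, choose $r$ with $c(r)$ as large as possible and, subject to that, with as few distinct variables as possible. Substitution never decreases $c$. Therefore no instance of $r$ in $\G(s,t)$ has a larger value of $c$, and none has fewer variables.

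Let $S$ be any witness of $r$. If $S(x)=S(y)$ with $x\neq y$, then $r\{x\mapsto y\}$ lies in $\G(s,t)$ and has fewer variables. So $S$ is injective. Suppose that some $S(x)=(u,v)$ is decomposable, with $u\approx g(u_1,\dots,u_n)$ and $v\approx g(v_1,\dots,v_n)$.
\begin{enumerate}
\item \emph{The variable $x$ occurs in $r$ at a position in $P$.} Take fresh variables $y_1,\dots,y_n$. Assigning $(\nf(u_i),\nf(v_i))$ to $y_i$ shows that $r\{x\mapsto g(y_1,\dots,y_n)\}$ lies in $\G(s,t)$. It has a larger value of $c$, a contradiction.
\item \emph{It does not.} Since $(u,v)$ is decomposable, it does not consist of two different absorption constants. So there is an absorption constant $\varepsilon$ such that each of $u,v$ either equals $\varepsilon$ or is not an absorption constant. If $u\neq\varepsilon$, then $x$ is not needed in $r$ with respect to $\sigma_S$, and Lemma~\ref{lem:needed} lets us change $x\sigma_S$ to $\varepsilon$. The same holds for $v$ and $\rho_S$. Thus $r\{x\mapsto\varepsilon\}$ lies in $\G(s,t)$. It has fewer variables, a contradiction.
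\end{enumerate}
Hence $S$ is solved, and $r$ is tight. \qed
\end{proof}

It remains to see that the finitely many stores in $\St$ suffice to test tightness.

\begin{lemma}\label{lem:M}
$\M(s,t)$ is the set of canonical tight terms.
\end{lemma}

\begin{proof}
Let $r\in C_k$. For a witness $S$ of $r$ and $d\in D$, obtain $S^d$ by replacing, in every value of $S$, each component outside $D$ with $d$. Both $\sigma_S$ and $\rho_S$ map their needed variables into $D$. By Lemma~\ref{lem:needed}, $S^d$ is again a witness of $r$.

If $r$ is tight, then $S^d$ is solved. Being injective, it gives $k\leq|D|^2$, so $S^d\in\St$. Thus $r$ belongs to the first union in~\eqref{eq:M}, and by tightness not to the second.

Conversely, let $r\in\M(s,t)$. Then $r$ has a witness and $k\leq|D|^2$. Suppose some witness $S$ is not solved. We find $d$ such that $S^d$ is not solved, which puts $r$ in the second union and is a contradiction. If $S$ is not injective, any $d$ will do. Otherwise some $S(x)=(u,v)$ is decomposable, so neither $u$ nor $v$ is a variable. Take $d\in\{u,v\}\cap D$ if this set is nonempty, and an absorption constant otherwise. Then $S^d(x)$ is $(u,v)$ or $(d,d)$, and both are decomposable. \qed
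\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:compl}
$\M(s,t)$ is a complete set of generalizations of $s$ and $t$.
\end{theorem}

\begin{proof}
Every member of $\M(s,t)$ has a witness, so it is a generalization. Given $r_0\in\G(s,t)$, take a tight instance $r$ by Lemma~\ref{lem:tight}. The generalization $\nf(r)$ is also tight, because each of its witnesses extends to a witness of $r$. Its canonical renaming $r'$ lies in $\M(s,t)$ by Lemma~\ref{lem:M}, and $r_0\preceq r'$. \qed
\end{proof}

\section{Anti-Unification Type}
\label{sec:type}

Minimality follows from the fact that tightness constrains every witness.

\begin{lemma}\label{lem:rename}
If $r$ is tight and $r\theta\in\G(s,t)$, then $r\theta$ is a renaming of $r$.
\end{lemma}

\begin{proof}
Let $r\theta\sigma\approx s$ and $r\theta\rho\approx t$. Setting $S(x)=(\nf(x\theta\sigma),\nf(x\theta\rho))$ for $x\in\V(r)$ defines a witness of $r$, which must be solved. Each $x\theta$ is a variable, since otherwise $S(x)$ would be decomposable. These variables are distinct, since $S$ is injective. \qed
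\end{proof}

\begin{theorem}[Minimality]\label{thm:min}
For every absorption theory and all terms $s,t$, the set $\M(s,t)$ is an mcsg of $s$ and $t$.
\end{theorem}

\begin{proof}
The set is complete by Theorem~\ref{thm:compl}. Let $r,r'\in\M(s,t)$ and $r\theta\approx r'$. By Lemmas~\ref{lem:M} and~\ref{lem:rename}, $r\theta$ is a renaming of $r$. It is therefore normal, so $r\theta=r'$. Both $r$ and $r'$ are canonical, so $r=r'$. \qed
\end{proof}

\begin{corollary}\label{cor:inf}
If $\F$ has at least two non-constant symbols, then anti-unification modulo $\Abs$ is infinitary.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:min}, we only need an infinite $\M(s,t)$. Let $f$ be an absorption symbol and $h\neq f$ a non-constant symbol. Write $[u]=h(u,\dots,u)$ and $\langle u,v,w\rangle=f([u],f([v],[w]))$, and put $a=[\varepsilon_f]$. Consider the normal terms
\[s=\langle\varepsilon_f,a,\varepsilon_f\rangle,\qquad t=\langle a,\varepsilon_f,\varepsilon_f\rangle,\qquad r_n=\langle x_1,x_2,q_n\rangle,\]
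where $q_0=f(x_1,x_2)$ and $q_{n+1}=f(x_1,q_n)$. The store
\[\{x_1\mapsto(\varepsilon_f,a),\ x_2\mapsto(a,\varepsilon_f)\}\]
is a solved witness of $r_n$. It is the only witness, because by~\eqref{eq:nf} the first two components of $s$ and $t$ determine the values of $x_1$ and $x_2$. So the distinct terms $r_n$ are canonical and tight, and all belong to $\M(s,t)$. \qed
\end{proof}

\begin{remark}
The hypothesis on $\F$ is implicit in~\cite{ACGK}, whose example uses two non-constant free symbols. It is also necessary. If $f$ is the only non-constant symbol, every term containing $\varepsilon_f$ normalizes to $\varepsilon_f$. So if $s\neq\varepsilon_f$, then $r\sigma\approx s$ implies $r\sigma=s$, which leaves finitely many $r$ up to renaming. The same holds for $t$, and if $s=t=\varepsilon_f$, then $\{\varepsilon_f\}$ is an mcsg.
\end{remark}

\section{Computing Linear Generalizations}
\label{sec:lin}

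A term is \emph{linear} if no variable occurs in it twice. The linear variant of the problem replaces $\G(s,t)$ by the set of its linear members. Let $\bar u$ be $u$ with every variable occurrence replaced by a fresh variable. For normal $u,v$, define $\Lin(u,v)=\{x\}$ if $(u,v)$ is solved, and otherwise
\begin{align*}
\Lin(g(u_1,\dots,u_n),g(v_1,\dots,v_n))&=\{g(r_1,\dots,r_n)\mid r_i\in\Lin(u_i,v_i)\},\\
\Lin(\varepsilon_f,f(v_1,v_2))&=\{f(r,\bar v_2)\mid r\in\Lin(\varepsilon_f,v_1)\}\\
&\quad\;\cup\{f(\bar v_1,r)\mid r\in\Lin(\varepsilon_f,v_2)\},
\end{align*}
and symmetrically for $\Lin(f(u_1,u_2),\varepsilon_f)$. All variables introduced are fresh.

\begin{theorem}
$\Lin(s,t)$ is a complete set for the linear variant. It has at most $2^m$ members, where $m$ counts the occurrences of absorption symbols in $s$ and $t$, and each member is built in linearly many steps. Hence a finite linear mcsg exists and is computable. If $\F$ has at least two non-constant symbols, the linear variant is finitary.
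\end{theorem}

\begin{proof}
The arguments of a linear term share no variables, so substitutions matching them separately can be combined. With this observation, soundness and the two bounds follow directly from the recursion.

Let $r=g(r_1,\dots,r_n)$ be linear and $r\preceq u$ with $u$ normal. By~\eqref{eq:nf}, either
\begin{itemize}
\item[(a)] $u=g(u_1,\dots,u_n)$ and $r_i\preceq u_i$ for all $i$, or
\item[(b)] $u=\varepsilon_g$ and $r_i\preceq\varepsilon_g$ for some $i$.
\end{itemize}
It follows by induction that $r\preceq u$ implies $r\preceq\bar u$ for linear $r$: combine the arguments in case~(a), and note that $\bar u=u$ in case~(b).

We show by induction on a linear $r\in\G(u,v)$ that $r\preceq r'$ for some $r'\in\Lin(u,v)$. If $r$ is a variable, any member of this nonempty set will do. If (a) holds for both $u$ and $v$, apply the hypothesis to the arguments. If (b) holds for both, take $r'=\varepsilon_g$. Otherwise, by symmetry, $u=\varepsilon_g$, $v=g(v_1,v_2)$, $r_1\in\G(\varepsilon_g,v_1)$, and $r_2\preceq v_2$. Then $r_1\preceq r_1'$ for some $r_1'\in\Lin(\varepsilon_g,v_1)$, and $r\preceq g(r_1',\bar v_2)$.

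Deleting redundant members one at a time leaves an mcsg. This is effective: by Lemma~\ref{lem:needed}, to decide $r\preceq r'$ it suffices to try absorption constants and subterms of $\nf(r')$ as values. Finally, with $a$ as in Corollary~\ref{cor:inf}, the set $\Lin(\varepsilon_f,f(a,a))$ consists of the two incomparable terms $f(x,a)$ and $f(a,y)$. \qed
\end{proof}

\section{Conclusion}

Modulo absorption, the canonical tight terms form an mcsg. This rests on Lemmas~\ref{lem:needed}, \ref{lem:tight}, and~\ref{lem:rename}, none of which mentions a procedure. Tightness can be tested on finitely many stores, which gives the finite representation and, over a finite signature, a regular tree grammar. The procedure enumerates exponentially many stores, and we make no claim about its efficiency. It would be useful to find smaller grammars, and to know whether the extremal argument extends to the combinations with associativity and commutativity considered in~\cite{UNIF24}.

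\appendix

\section{Two Counterexamples for \AU}
\label{app}

The proofs above do not depend on this appendix. The procedure \AU\ of~\cite{ACGK} decomposes pairs with equal heads and collects solved pairs in a store $S$, merging duplicates. At a pair $(\varepsilon_f,f(t_1,t_2))$ it chooses $i\in\{1,2\}$, continues with $(\varepsilon_f,t_i)$, and postpones the other argument $t_j$. At the end, the place of $t_j$ is filled with any normal term $q$ over the variables of $S$ such that $q\rho_S\approx t_j$. Pairs $(f(s_1,s_2),\varepsilon_f)$ are treated symmetrically. The outputs are generalizations whose variables all belong to the domain of $S$. Below, $g$ is a free binary symbol and $a,b,c$ are distinct free constants.

\begin{example}[The output is not complete]
Let
\[s=g(\varepsilon_f,f(a,g(\varepsilon_f,\varepsilon_f))),\qquad t=g(f(b,c),\varepsilon_f),\]
and $r=g(f(x,z),f(y,g(x,z)))$. Matching $r$ to $s$ forces $y\mapsto a$ and $x,z\mapsto\varepsilon_f$. Matching it to $t$ forces $x\mapsto b$, $z\mapsto c$, and $y\mapsto\varepsilon_f$. So $r$ has the single witness
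\[\{x\mapsto(\varepsilon_f,b),\ z\mapsto(\varepsilon_f,c),\ y\mapsto(a,\varepsilon_f)\}\]
and is tight. By Lemma~\ref{lem:rename}, every generalization $r'$ with $r\preceq r'$ normalizes to a renaming of $r$, and so has at least three variables. But every run of \AU\ stores exactly two pairs: one of $(\varepsilon_f,b)$ and $(\varepsilon_f,c)$, and one of $(a,\varepsilon_f)$ and $(g(\varepsilon_f,\varepsilon_f),\varepsilon_f)$. Thus no output $r'$ satisfies $r\preceq r'$, contrary to \cite[Theorem~4]{ACGK}.
\end{example}

\begin{example}[The output is not minimal]
Let $s=g(\varepsilon_f,\varepsilon_f)$ and $t=g(f(b,c),f(b,c))$. Choosing $b$ in the first argument and $c$ in the second gives the store $\{x\mapsto(\varepsilon_f,b),\,z\mapsto(\varepsilon_f,c)\}$. Filling the postponed places with $z$ and $x$ yields the output $g(f(x,z),f(x,z))$. Choosing $b$ twice yields the output $g(f(x,c),f(x,c))$. This is a proper instance of the first output, contrary to \cite[Lemma~3 and Theorem~5]{ACGK}. The first output has a solved witness, but it is not tight.
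\end{example}

\end{document}
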